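# On the price of quadratic termination for descent methods with local line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic descent methods that use one gradient and one line search per iteration and minimize every strictly convex quadratic in $n$ variables by at most $n$ exact line searches. The line search is assumed to be local: it returns the first minimizer on the ray or, on quadratics, uses boundedly many trial steps of bounded relative size.

For nonconvex functions that are bounded below and have Lipschitz continuous first and $r$th derivatives, the best dimension-independent bound on the number of iterations such a method needs to reach $\|g\|<\epsilon$ has the exact order $\epsilon^{-2(r+1)/r}$. This is $\epsilon^{-4}$ for $r=1$, and for every $r$ it is worse than the bound for steepest descent. For limited memory methods whose rules do not involve $n$, the lower bound already holds in a fixed dimension. The optimal order is attained, for all $r$ at once, by Neumaier's conjugate gradient method with a Goldstein line search and restarts upon loss of conjugacy.

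**Keywords:** conjugate gradients, quasi-Newton methods, quadratic termination, restart conditions, worst-case complexity, nonconvex optimization, zigzagging

**2020 MSC Classification:** 90C30, 90C60, 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, not necessarily convex, with gradient $g(x)$. For a method with iterates $x^l$ we want to bound the first index $N_\epsilon$ at which $\|g(x^l)\|<\epsilon$. Fix an integer $r\ge1$ and constants $\Delta,L_1\in(0,\infty)$ and $L_2,\dots,L_r\in[0,\infty]$. Let $\mathcal F$ be the class of all $f\in C^r$ with
$$f(x^0)-\inf f\le\Delta,\qquad \|f^{(j)}(x)-f^{(j)}(x')\|\le L_j\|x-x'\|\quad(j=1,\dots,r),\tag{1}$$
where $L_j=\infty$ imposes no restriction. The natural scale-free quantities are
$$T_j:=\Delta L_j^{1/j}\epsilon^{-(j+1)/j},\qquad T:=\min_{j\le r}T_j.\tag{2}$$
Steepest descent needs $O(T_1)$ iterations. For methods that evaluate $j$ derivatives the optimal order is $T_j$ (Birgin et al. [2], Carmon et al. [3]).

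Conjugate gradient and quasi-Newton methods were designed to terminate on quadratics, and on other functions they need safeguards. Without these they may fail to converge (Powell [18], Dai [7]). The restart conditions of Powell [17] and Neumaier [14] are attractive because they never intervene on a quadratic when line searches are exact. Neumaier proves global convergence of his method for all line searches that are *efficient* in the sense of Warth & Werner [19], i.e., whose steps $s$ satisfy
$$f(x)-f(x+s)\ge\delta\,(g(x)^Ts)^2/\|s\|^2\tag{3}$$
for a fixed $\delta>0$. His argument sums a harmonic series, so it gives only a bound exponential in $\epsilon^{-2}$.

Polynomial bounds came later. Chan-Renous-Legoubin & Royer [5] restart when the slope or the length of the direction is unfavorable, which can also happen on quadratics. Neumaier, Kimiaei & Azmi [15] give an $O(\epsilon^{-2})$ bound for a successor of the method in [14] that retains finite termination. For convex functions, Karimi & Vavasis [12] combine finite termination with optimal complexity by switching to accelerated gradient steps, and Das Gupta et al. [9] analyze two classical formulas in the strongly convex case. In this paper we ask what can be guaranteed on nonconvex functions by the best safeguard that leaves quadratic termination intact.

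A *method* is a deterministic algorithm that receives $f$ and $g$ at the current iterate $x$, selects a descent direction $p$, and moves by a step $s=\alpha p$ with $\alpha>0$. While choosing $\alpha$ it may ask for $f$ and its derivative in the direction $p$ at trial points on the ray. Storage and arithmetic are not restricted. The method has *quadratic termination* if, on every strictly convex quadratic, its line searches are exact and it reaches the minimizer in at most $n$ steps. Given a line search that is exact on quadratics, this covers the usual conjugate gradient formulas, BFGS, DFP and L-BFGS (see Nocedal & Wright [16]), with any safeguards that are inactive on quadratics.

We call the line search *local* in either of two cases.

(a) It returns the first local minimizer on the ray, as in Curry [6]. In this case we put $q=K=1$.

(b) There are positive integers $q,K$ such that, on every strictly convex quadratic, each search uses at most $q$ trial steps $\tilde s$, and from the second search on these satisfy
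$$|g^T\tilde s|\le K\max\big(|g^Ts|,\,|g_{\rm old}^Ts_{\rm old}|\big).\tag{4}$$

A typical instance of (b) starts with the step whose predicted decrease equals that of the previous step, and then interpolates.

Our main result is that, for $T_1\ge2$, the best dimension-independent bound for $N_\epsilon$ on $\mathcal F$, among methods with quadratic termination and a local line search, is
$$T_1+T^2\tag{5}$$
up to factors depending only on $r,q,K$ (Theorems 3.2 and 5.2). If all $L_j$ are positive and finite, (5) has the order $\epsilon^{-2(r+1)/r}$ as $\epsilon\to0$, that is, $\epsilon^{-4},\epsilon^{-3},\epsilon^{-8/3},\dots$ for $r=1,2,3,\dots$. Thus no such method matches steepest descent uniformly in the dimension, and the restart condition of [14] is optimal.

We know of no earlier lower bound beyond $\epsilon^{-2}$ for this whole class of methods, and of no earlier upper bound that exploits derivatives of arbitrary order for these restart conditions. We count iterations, and not the function values spent inside line searches. Locality is needed: Section 6 shows that global minimization on each ray restores the bound $O(T_1)$.

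**Notation.** Vector norms are Euclidean, and derivatives carry the induced operator norms. A fixed preconditioner is covered by a linear change of variables. As in [14], $f_l$ and $g^l$ are the value and gradient at $x^l$. Unindexed letters refer to the current iteration, a bar to the next one, and the subscript "old" to the previous one.

## 2 A complexity theorem for restarted methods

A *run* is the sequence of iterations from one restart to the next. At the beginning of a run, $p$ is a positive multiple of $-g$, and we read $p_{\rm old}$ as $0$. Condition (6) below is the convergence condition of [14], strengthened by a term that measures zigzagging.

**2.1. Theorem.** *Let $f\in\mathcal F$, $\kappa,\mu>0$ and $0<\theta\le1$. Suppose that all steps satisfy* (3)*, and that the search directions can be scaled such that*
$$g^Tp\le-1,\qquad \|p\|^2+\tfrac12\|p-p_{\rm old}\|^2\le\|p_{\rm old}\|^2+\frac{\kappa}{\|g\|^2}.\tag{6}$$
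*Suppose also that a run is continued only if*
$$f_{\rm old}-f\ge\mu|g_{\rm old}^Ts_{\rm old}|,\qquad \|g-g_{\rm old}\|\ge\theta\max(\|g\|,\|g_{\rm old}\|).\tag{7}$$
*Then, with a constant $C$ depending only on $r,\kappa,\mu,\theta$,*
$$N_\epsilon\le\frac{\Delta}{\delta\epsilon^2}+C\,(T_1+T^2).\tag{8}$$
*If no run has more than $M$ steps, $T^2$ may be replaced by $\sqrt M\,T$.*

The idea is that, with little zigzagging, consecutive iterates lie close to a line. There the gradient is close to a polynomial curve, which can make only few of the large moves required by (7). Bounding variations by piecewise Taylor approximation is a device familiar from Yomdin [20].

*Proof.* Choose $j$ with $T_j=T$, and consider the first $N$ steps, where $N\le N_\epsilon$ is finite. Take one run among these steps, number its steps $0,\dots,m-1$, and let $D$ be the total decrease of $f$ in it. By (3), the first step gains at least $\delta\epsilon^2$. Hence there are at most $\Delta/(\delta\epsilon^2)$ runs, and it remains to treat those with $m\ge2$. Put
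$$X=\frac{\sqrt{2\kappa}\,L_1D}{\mu\epsilon^2},\qquad Y=\frac{\sqrt\kappa\,L_j^{1/j}D}{\mu\,\epsilon^{(j+1)/j}},$$
and for $0\le l<m$ let
$$t_l=\sum_{i<l}\alpha_i,\qquad z_l=\sum_{i=1}^l\|p^i-p^{i-1}\|.$$
Summation of (6), the Cauchy–Schwarz inequality and the first condition in (7) give
$$\|p^l\|\le\frac{\sqrt{\kappa m}}\epsilon,\qquad z_l\le\frac{\sqrt{2\kappa}\,m}\epsilon,\qquad t_l\le\frac D\mu.\tag{9}$$

(i) *Approximation by polynomials.* The numbers $c_l=\mu t_l/D+\epsilon z_l/(\sqrt{2\kappa}\,m)$ increase and lie in $[0,2]$. Given $w>0$, group the indices according to the value of $\lfloor wc_l\rfloor$. This produces at most $2w+1$ blocks of consecutive indices. If $l$ belongs to the block that starts at $a$, then
$$t_l-t_a\le\frac D{\mu w},\qquad \|p^l-p^a\|\le\frac{\sqrt{2\kappa}\,m}{\epsilon w}.$$
Consequently
$$\|x^l-x^a-(t_l-t_a)p^a\|=\Big\|\sum_{i=a}^{l-1}\alpha_i(p^i-p^a)\Big\|\le\frac{\sqrt{2\kappa}\,mD}{\mu\epsilon w^2}.$$
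Let $P$ be the Taylor polynomial of degree $j-1$ of $t\mapsto g(x^a+(t-t_a)p^a)$ at $t_a$. By (1) and (9), throughout the block,
$$\|g^l-P(t_l)\|\le\epsilon\,\frac{mX}{w^2}+\epsilon\Big(\frac{\sqrt m\,Y}w\Big)^j.\tag{10}$$

(ii) *Counting steps with gradients of a given size.* Say that a step $l\le m-2$ has *level* $\nu$ if
$$G\le\max(\|g^l\|,\|g^{l+1}\|)<2G,\qquad G=2^\nu\epsilon.$$
Each of these $m-1$ steps has an integer level $\nu\ge0$. For fixed $\nu$, use the blocks belonging to
$$w=w_\nu:=\Big(\frac8{\theta2^\nu}\Big)^{1/2}\sqrt{mX}+\Big(\frac8{\theta2^\nu}\Big)^{1/j}\sqrt m\,Y.$$
Then the right side of (10) is at most $\theta G/4$. If step $l$ has level $\nu$ and $l,l+1$ lie in the same block, (7) yields
$$\|P(t_{l+1})-P(t_l)\|\ge\theta G/2,\qquad \|P(t_l)\|,\ \|P(t_{l+1})\|\le3G.\tag{11}$$
The values of $P$ lie in a subspace of dimension at most $j$. In an orthonormal basis of this subspace, each coordinate of $P$ is a polynomial with at most $j$ intervals of monotonicity. After truncation of its values to $[-3G,3G]$, it has total variation at most $6jG$.

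The intervals $[t_l,t_{l+1}]$ do not overlap, so (11) holds for at most $12j^2/\theta$ steps of the block. Allowing for one step that leaves each block, we find at most
$$(2w_\nu+1)(1+12j^2/\theta)\tag{12}$$
steps of level $\nu$.

(iii) *Summation.* If level $\nu$ occurs at step $l$, then by (7) and (9),
$$\theta2^\nu\epsilon\le\|g^{l+1}-g^l\|\le L_1\alpha_l\|p^l\|\le\epsilon mX.$$
Since $1+\log_2y\le2\sqrt y$ for $y\ge1$, at most $2\sqrt{mX/\theta}$ levels occur. The $w_\nu$ are sums of two geometric sequences. Summing (12) over the levels that occur therefore gives
$$m\le2(m-1)\le C_1\sqrt m\,(\sqrt X+Y),$$
where $C_1$ depends only on $r$ and $\theta$. Thus $m\le2C_1^2(X+Y^2)$. If $m\le M$, we also get $m\le C_1^2X+2C_1\sqrt M\,Y$.

The decreases $D$ of all runs add up to at most $\Delta$. Hence $\sum X\le\sqrt{2\kappa}\,T_1/\mu$ and $\sum Y\le\sqrt\kappa\,T/\mu$. Together with $\sum Y^2\le(\sum Y)^2$, this proves both assertions. □

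## 3 An optimal conjugate gradient method

The method of [14] projects the previous direction onto the hyperplane $g^Tp=-1$:
$$p=p_{\rm old}-\frac{1+g^Tp_{\rm old}}{\|g\|^2}\,g.\tag{13}$$
We keep its test for loss of conjugacy, and replace its test for line search accuracy by a test for sufficient decrease.

**3.1. Algorithm.** *Minimum deviation method with restarts*

Purpose: finds points with small gradient

Input: $x$ (starting point), $\eta\in[0,\frac12]$, $\mu\in(0,\frac12]$

start:
  $f=f(x)$, $g=g(x)$, $p=0$, $\alpha=\|g\|^2$

while $g\ne0$:
  $p=p-(1+g^Tp)\,g/\|g\|^2$
  find a new $\alpha$ by a line search along $p$
  $f_{\rm old}=f$, $g_{\rm old}=g$
  $x=x+\alpha p$, $f=f(x)$, $g=g(x)$
  if $g^Tg_{\rm old}>\eta\|g_{\rm old}\|^2$ or $f_{\rm old}-f<\mu\alpha$ then $p=0$

A suitable line search is the following *interpolating Goldstein search*. Evaluate $f$ at the old step size $\alpha$. If the parabola with this value and with the known value and slope at $0$ is strictly convex, try its minimizer. Accept this step if it satisfies the Goldstein conditions
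$$\tfrac14|g^Ts|\le f-\bar f\le\tfrac34|g^Ts|.\tag{14}$$
In all other cases find a step with (14) by doubling and bisection, which is possible when $f$ is bounded below. This search needs no gradients. It is exact on strictly convex quadratics, and local with $q=2$, $K=1$.

**3.2. Theorem.** *(i) For $f\in\mathcal F$ and every line search satisfying* (3)*, Algorithm* 3.1 *obeys* (8)*, with $C$ depending only on $r$ and $\mu$.*

*(ii) With the interpolating Goldstein search and $\mu=\frac14$, the algorithm has quadratic termination, and*
$$N_\epsilon\le C\,(T_1+T^2)$$
*for all $n$ and all $f\in\mathcal F$, with $C$ depending only on $r$.*

*Proof.* (i) With $\tau=g^Tp_{\rm old}$, formula (13) gives $g^Tp=-1$ and
$$\|p\|^2-\|p_{\rm old}\|^2+\tfrac12\|p-p_{\rm old}\|^2=\frac{1-\tau^2+\frac12(1+\tau)^2}{\|g\|^2}=\frac{2-\frac12(1-\tau)^2}{\|g\|^2}.$$
So (6) holds with $\kappa=2$, however inaccurate the previous line search was. As noted in [14], $g^Tg_{\rm old}\le\frac12\|g_{\rm old}\|^2$ implies $\|g\|\le\|g-g_{\rm old}\|$. Then also $\|g_{\rm old}\|\le2\|g-g_{\rm old}\|$, and (7) holds with $\theta=\frac12$.

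(ii) From $f-\bar f\ge|g^Ts|-\frac12L_1\|s\|^2$ and (14) we get $|g^Ts|\le2L_1\|s\|^2$. Hence (3) holds with $\delta=1/(8L_1)$, and (i) applies. On a strictly convex quadratic the searches are exact, and (13) is the recursion of Fletcher & Reeves [10] with directions divided by $\|g\|^2$. There $g^Tg_{\rm old}=0$ and $f_{\rm old}-f=\alpha/2$, so no restart occurs. □

The algorithm uses none of $r,L_j,\Delta,\epsilon$. In (ii) the decrease test never fires, and Theorem 2.1 permits additional restarts. The bound therefore also holds for the method with exactly the restart conditions of [14], when it is run with this line search.

Theorem 2.1 applies to two classical methods as well. Powell's test [17] continues a run only if $|g^Tg_{\rm old}|<0.2\|g\|^2$, which implies the second condition in (7) with $\theta=0.8$. Wolfe steps satisfy (3) and the first condition in (7). With such steps, the directions of Dai & Yuan [8] are positive multiples of (13).

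For the Fletcher–Reeves directions $d$ and strong Wolfe steps with curvature parameter $\sigma<\frac12$, Al-Baali [1] showed that $1/b\le-g^Td/\|g\|^2\le2$, where $b=(1-\sigma)/(1-2\sigma)$. The vectors $p=bd/\|g\|^2$ satisfy $p-p_{\rm old}=-bg/\|g\|^2$, whence
$$\|p\|^2-\|p_{\rm old}\|^2+\|p-p_{\rm old}\|^2=2p^T(p-p_{\rm old})\le4b^2/\|g\|^2.$$
Thus both methods obey (8) when restarted along $-g$ by Powell's test.

## 4 Functions that imitate a quadratic

On a suitable convex quadratic, the conjugate gradient method produces orthogonal gradients of equal length (cf. Hestenes & Stiefel [11]). We now reproduce such data by a nonconvex function with much smaller derivatives. Prescribing the iterates first and the function afterwards follows Powell [18] and Cartis, Gould & Toint [4]. Here we must also match the values on the search rays, with constants independent of the dimension.

A *chain of depth $k$* consists of unit vectors $e^0,\dots,e^N$ in a Euclidean space, step sizes $\alpha_0,\dots,\alpha_{N-1}$, and the associated quantities
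$$p^l=e^0+\dots+e^l,\qquad x^l=\sum_{i<l}\alpha_ip^i,\qquad f_l=-\tfrac12\sum_{i<l}\alpha_i,\qquad \phi_l(t)=f_l-t+\frac{t^2}{2\alpha_l},\tag{15}$$
subject to
$$1\le\alpha_l\sqrt{l+1}\le2,\tag{16}$$
$$e^l\perp x^l,\,p^{l-1},\,e^{l-1},\dots,e^{l-k}\quad(l\ge1),\qquad e^l\perp e^0-e^1\quad(l\ge2).\tag{17}$$
Vectors with negative index are omitted. Condition (17) holds for the standard basis of $\mathbb R^{N+1}$, and it can be met recursively in any space of dimension at least $k+4$.

By (17), for $|i-j|\le k$,
$$(p^i)^Tp^j=1+\min(i,j),\qquad (e^i)^Tp^j=\begin{cases}1,&i\le j,\\0,&i>j.\end{cases}\tag{18}$$
In particular, all steps have length between 1 and 2, so that $\rho_l:=\|x^l\|\le2l$. Moreover,
$$(x^l)^Tp^l=\sum_{i=1}^l i\,\alpha_{i-1}\ge\sum_{i=1}^l\sqrt i\ge\tfrac12l\sqrt{l+1}\ge\tfrac14\rho_l\|p^l\|.\tag{19}$$
Call $\{x^l+tp^l:t\ge0\}$ *ray $l$*. By (19) and convexity of the norm, $\|x\|$ grows along each ray at a rate between $\frac14$ and 1 per unit length. Hence
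$$\rho_{l+1}\ge\rho_l+\tfrac14.\tag{20}$$

**4.1. Lemma.** *Let $R\ge3$ be an integer and $0<\beta\le\frac18$. There is $\gamma\ge1$, depending only on $r,R,\beta$, such that every chain of depth $k\ge4R+2$ with $N\ge1$ admits a function $F\in C^\infty$ with the following properties.*

*(i) $F(x^l)=f_l$ and $\nabla F(x^l)=-e^l$ for $0\le l\le N$.*

*(ii) Let $l<N$, $t\ge0$ and $x=x^l+tp^l$, where $l=0$ or $\|x-x^l\|\le R$. If $|\,\|x\|-\rho_i|>\beta$ for all $i\ge l+2$, then $F(x)=\phi_l(t)$ and $\nabla F(x)^Tp^l=\phi_l'(t)$. In particular, $x^{l+1}$ is the first local minimizer of $F$ on ray $l$.*

*(iii) The derivatives of $F$ of orders $2,\dots,r+1$ are bounded by $\gamma$, and $F(0)-\inf F\le\gamma\sqrt N$.*

*Proof.* In this proof, "bounded" means bounded in terms of $r,R,\beta$ alone, and only derivatives up to order $r+1$ are considered. Fix a smooth $\omega:\mathbb R\to[0,1]$ with $\omega=1$ on $(-\infty,\frac12]$ and $\omega=0$ on $[1,\infty)$. Recall that the $j$th derivative of $\|x\|$ is $O(\|x\|^{1-j})$, uniformly in the dimension.

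*Local models.* For $0\le l\le N$ let $a=\max(0,l-4R-1)$ and $b=\min(l,N-1)$. Put $z_j=(e^j-e^{j+1})^T(x-x^a)$ and
$$Q_l(x)=f_a-\sum_jz_j+\frac{(p^a)^T(x-x^a)}{2(a+1)}\sum_j\frac{z_j}{\alpha_j}-\frac12\sum_{i<j}\Big(1+\frac{\alpha_i}{\alpha_j}\Big)z_j,$$
where $i,j$ range over $a,\dots,b$.

Let $x=x^m+tp^m$ with $a\le m\le b$. By (18), $z_j$ equals $\alpha_j$, $t$ or $0$ according as $j<m$, $j=m$ or $j>m$. Therefore $z_iz_j=\alpha_iz_j$ for $i<j$. Also, $(p^a)^T(x-x^a)=(a+1)\sum z_j$. Expanding the product gives
$$Q_l(x^m+tp^m)=f_a+\sum_j\Big(\frac{z_j^2}{2\alpha_j}-z_j\Big)=\phi_m(t).\tag{21}$$
By (16),
$$\frac{\|p^a\|}{(a+1)\alpha_j}\le\sqrt{4R+2},\qquad \frac{\alpha_i}{\alpha_j}\le2\sqrt{4R+2},$$
and $\|x^l-x^a\|$ and $f_a-f_l$ are bounded. So the quadratic polynomial $Q_l-f_l$ has bounded value, gradient and Hessian at $x^l$. It follows that
$$H_l=f_l+\omega\Big(\frac{\|x-x^l\|}{24R}\Big)(Q_l-f_l)$$
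has bounded derivatives, that $H_l-f_l$ is bounded, and that $H_l=Q_l$ within distance $12R$ of $x^l$.

*Gluing.* With $\omega_l=\omega(8(\|x\|-\rho_l))$, define
$$H=\omega_lH_l+(1-\omega_l)H_{l+1}\qquad\text{for }\rho_l\le\|x\|\le\rho_{l+1},$$
and $H=H_N$ for $\|x\|\ge\rho_N$. By (20), $H=H_l$ near the set $\|x\|=\rho_l$, so $H$ is smooth. Its derivatives are bounded because $H_{l+1}-H_l$ is bounded.

Let $x=x^m+tp^m$ lie on ray $m<N$, within distance $R$ of $x^m$. Then $\rho_m\le\|x\|\le\rho_m+R$, so $H(x)$ is a convex combination of values $H_l(x)$ with $m\le l\le m+4R+1$. For these $l$ we have $\|x-x^l\|\le9R+2\le12R$. Thus (21) gives $H(x)=\phi_m(t)$.

*The first ray.* Put $\psi(t)=\phi_0(t)-H(te^0)$ for $t\ge0$, and $\psi(t)=0$ for $t<0$. Then $\psi$ vanishes on $(-\infty,R]$ and is smooth, with bounded derivatives of orders at least 2. It is bounded below, since $\phi_0\ge-1$ and $H$ is bounded above. Let
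$$\tilde H(x)=H(x)+\psi\big((e^0-e^1)^Tx\big).$$
Then $\tilde H=\phi_0$ on all of ray 0. On the other rays, (17) gives $(e^0-e^1)^Tx=\alpha_0<R$. So $\tilde H=H$ on these rays and near all $x^l$.

*The gradients.* The vectors $v^l=-e^l-\nabla H(x^l)$ are bounded. Since $\phi_l'(0)=-1$ and $\phi_l'(\alpha_l)=0$, both $v^l$ and $v^{l+1}$ are orthogonal to $p^l$ for $l<N$. Define
$$F(x)=\tilde H(x)+\sum_{i=0}^N\omega\big(\|x-x^i\|/\beta\big)\,(v^i)^T(x-x^i).$$
By (20), at most one term of the sum is nonzero at any point, and (i) holds.

On ray $l$, the terms $i=l,l+1$ vanish by orthogonality, and the terms $i<l$ vanish by (20). The terms $i\ge l+2$ vanish near any point as in (ii). This proves the identities in (ii). By (20) they apply on ray $l$ from $x^l$ to slightly beyond $x^{l+1}$, which gives the last assertion of (ii).

Finally, the derivatives of $F$ of orders at least 2 are bounded, $F-f_N$ is bounded below, and $f_N\ge-2\sqrt N$ by (16). This proves (iii). □

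## 5 The lower bound

We need a converse of the classical theorem on conjugate directions. It may be folklore; we prove it in the generality required here.

We shall use a simple extension fact. Let $S$ be a subspace and $A:S\to\mathbb R^n$ a linear map for which $u^TAv$ is symmetric and positive definite on $S$. Then $A$ extends to a symmetric positive definite matrix. Indeed, if the columns of $V$ are a basis of $S$, $W=AV$, and $\Pi$ is the orthogonal projector onto $S^\perp$, one may take
$$W(V^TW)^{-1}W^T+\Pi.\tag{22}$$

**5.1. Lemma.** *A method with quadratic termination generates mutually conjugate directions on every strictly convex quadratic.*

*Proof.* Suppose not. Take a counterexample with Hessian $A$, and interrupt the method when it first proposes a direction that is not conjugate to the span $S$ of the earlier ones. All that it has seen depends only on $f_0$, $g^0$ and the restriction of $A$ to $S$. We keep this restriction and extend it anew whenever $S$ grows. By (22), the resulting iteration belongs to a strictly convex quadratic.

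Let $\hat x$ be the minimizer on $x^0+S$, and $\hat g$ the gradient there. At the interruption, $x=\hat x$ and $\hat g\ne0$.

A direction $p\in S$ leaves $S$ and $\hat g$ unchanged. For $p\notin S$, write $p=u+v$ with $u\in S$ and $v\perp AS$. We may set $Av=w$ for any $w\perp S$ with $w^Tv>0$. Then $\hat x$ changes by a multiple of $v$, and $\hat g$ by a multiple of $w$. If $\dim S\le n-2$, we choose $w$ not parallel to $\hat g$. In this way $\hat g\ne0$ as long as $S\ne\mathbb R^n$. Termination within $n$ steps thus requires that every step enlarge $S$, and that $x=\hat x$ after step $n$.

After a step that enlarges $S$, the new $x$ and $\hat x$ can agree only if $x-\hat x+\alpha u=0$. Unless $x-\hat x=u=0$, this holds for at most one $\alpha$. Since
$$\alpha=-g^Tp/(u^TAu+w^Tv),$$
we can avoid that value by scaling $w$. At the interruption $u\ne0$. We can therefore keep $x\ne\hat x$ from then on, as long as every step enlarges $S$. This is a contradiction. □

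The next proof answers the queries of the method in a fresh orthogonal direction at each step, as in Nemirovsky & Yudin [13] and Carmon et al. [3].

**5.2. Theorem.** *Let $T_1\ge2$. For every method on $\mathbb R^n$ with quadratic termination and a local line search, there is $f\in\mathcal F\cap C^\infty$, depending on the method and on $\epsilon$, such that*
$$N_\epsilon\ge c\,\min(n,\;T_1+T^2).$$
*The constant $c>0$ depends only on $r,q,K$.*

*Proof.* We may assume that the method starts at $0$. The numbers $T_j$ and the hypotheses on the method are invariant under changes of the units of $x$ and $f$.

(i) *The answers.* Let $2N+1\le n$. We use (15) with the standard basis of $\mathbb R^{N+1}$ and positive step sizes to be chosen below. We construct orthonormal vectors $u^0,\dots,u^N\in\mathbb R^n$, and report the value $f_l$ and the gradient $-u^l$ at the $l$th iterate.

Suppose that all answers up to iterate $l<N$ are those of a strictly convex quadratic. This is true for $l=0$. Scale the next direction $d^l$ so that $(u^l)^Td^l=1$. By Lemma 5.1, $d^l$ is orthogonal to all earlier gradient differences. Hence $(u^j)^Td^l=1$ for all $j\le l$.

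Choose $\alpha_l>0$ and a unit vector $u^{l+1}$ orthogonal to $u^0,\dots,u^l,d^0,\dots,d^l$. Answer the queries of the line search according to $\phi_l$. We have
$$(u^j-u^{j+1})^Td^i=\delta_{ij}\qquad(i,j\le l).$$
By (22), the map $d^j\mapsto(u^j-u^{j+1})/\alpha_j$ extends to a positive definite matrix. The quadratic with this Hessian, and with value $0$ and gradient $-u^0$ at the origin, reproduces all answers. So the line search returns $\alpha_l$ and obeys the restrictions of locality, and the induction continues.

Let $U=(u^0,\dots,u^N)$. Then $U^Td^l=p^l$, so $U^T$ maps the iterates and search rays of the method to the points $x^l$ and rays of (15). Suppose that a function $F$ has the values $f_l$ and gradients $-e^l$ at the $x^l$, and agrees with the $\phi_l$ wherever the line searches look. Then the method takes the same steps on $f(x)=F(U^Tx)$, and $\|g^l\|=1$ for all $l\le N$. Bounds on the derivatives of $F$ carry over to $f$.

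(ii) *The term $T_1$.* Choose units with $\epsilon=1$ and $L_1=4$, so that $\Delta=T_1/4$. Take $\alpha_l=1$, put $e^{N+1}=0$, and let
$$F(x)=\tfrac12\sum_{j=0}^N\Big[\big((e^j-e^{j+1})^Tx-1\big)^2-1\Big].$$
This quadratic equals $\phi_l$ on ray $l$ and has gradient $-e^l$ at $x^l$. Its Hessian has norm at most 4, and $F(0)-\inf F=(N+1)/2$. Thus $f\in\mathcal F$ if $N+1\le T_1/2$, and the largest admissible $N$ gives
$$N_\epsilon\ge\min(\lceil n/2\rceil,\lfloor T_1/2\rfloor)\ge1.\tag{23}$$

(iii) *The term $T^2$.* We may assume $T>0$. Put $R=3K$ and $\beta=1/(40Rq)$, and take $\gamma$ from Lemma 4.1. Choose units with $\epsilon=1$ and $\min_jL_j=\gamma$. Then $\Delta\ge T/\gamma$.

We choose the $\alpha_l$ in the range (16). For a line search of type (a), any such choice will do. For type (b), conditions (4) and (16) show that the images of the trial points on a ray $l\ge1$ lie within distance $2\sqrt2K\le R$ of $x^l$. We choose $\alpha_l$ so that $\rho_{l+1}$ differs by more than $\beta$ from the norms of all these images on the rays $0,\dots,l-1$.

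This is possible. By (20), the images on rays $1,\dots,l-4R$ have norm at most $\rho_l$ and impose no restriction. At most $4Rq$ other images remain, and they exclude values of total length at most $8Rq\beta=\frac15$. But $\rho_{l+1}$ covers an interval of length at least $\frac14$ as $\alpha_l$ varies in (16).

The function $F$ of Lemma 4.1 now reproduces all answers, and $f\in\mathcal F$ if $1\le N\le T^2/\gamma^4$. The largest admissible $N$ gives
$$N_\epsilon\ge\min(n/2,\;T^2/\gamma^4).$$
If no $N\ge1$ is admissible, the right side is at most 1 and (23) suffices. Taking the worse of the two examples proves the theorem. □

**5.3. Corollary.** *Let $r=1$ and $n\ge4$. If a method as in Theorem* 5.2 *satisfies $N_\epsilon\le C_nT_1$ on $\mathcal F$ whenever $T_1\ge2$, then $C_n\ge c\sqrt n$. The method of Theorem* 3.2(ii)*, with an additional restart after $n$ steps of a run, attains $C_n=O(\sqrt n)$.*

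*Proof.* Apply Theorem 5.2 with $T_1=\sqrt n$, and Theorem 2.1 with $M=n$. □

For methods with short recurrences, a large dimension is unnecessary. We say that a method has *memory* $k\ge1$ if

- it is defined by the same rules for all $n$;
- each $p^l$ is a linear combination of $g^{l-k},\dots,g^l$ and $p^{l-k},\dots,p^{l-1}$;
- its decisions depend only on the inner products of these vectors, now or at earlier iterations, and on the function values, directional derivatives and step sizes met so far.

This includes the usual conjugate gradient formulas and L-BFGS, with restart tests such as those of [14] and [17]. It excludes a restart after every $n$ steps.

**5.4. Theorem.** *Let a method of memory $k$ have quadratic termination and a local line search in every dimension, with the same $q,K$. Let $n\ge\max(k,12K+2)+4$. Then for every $\epsilon>0$ there is $f\in\mathcal F\cap C^\infty$ on $\mathbb R^n$ with $N_\epsilon\ge\lfloor cT^2\rfloor$, where $c>0$ depends only on $r,q,K$.*

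*Proof.* Let $N=\lfloor T^2/\gamma^4\rfloor$, which we may assume positive. Carry out parts (i) and (iii) of the preceding proof in dimension $2N+1$. Directions lie in the span of the gradients, so $d^l=u^0+\dots+u^l$.

Now build a chain of depth $\max(k,4R+2)$ in $\mathbb R^n$ with the same step sizes, and let $f$ be its function from Lemma 4.1. By (18) and the identity in (19), the norms $\|x^l+tp^l\|$ depend only on $t$ and the step sizes. So Lemma 4.1(ii) applies at the same trial steps as before.

By (17) and (18), the inner products available to the method are the same in both settings, as long as it follows the chain. It therefore computes the same coefficients. The statement that its direction is a given multiple of $p^{l-1}+e^l$ is the vanishing of a squared norm that is determined by these inner products, so it carries over too. By induction, the method follows the chain for $N$ steps. □

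For example, if all $L_j$ are positive and finite, the worst case of the method in Theorem 3.2(ii) has the exact order $\epsilon^{-2(r+1)/r}$ already for $n=18$.

## 6 The role of the line search

The sufficient decrease condition in (7) cannot be dropped. Efficiency and the two restart conditions of [14], which bound $g^Tp_{\rm old}$ and $g^Tg_{\rm old}$, still allow exponentially many iterations.

**6.1. Proposition.** *For every $N\ge2$ there is $f\in C^\infty(\mathbb R^{18})$ with $f_0-\inf f=O(\log N)$, and with derivatives of orders $2,\dots,r+1$ bounded independently of $N$, that admits $N$ consecutive steps along the directions* (13) *satisfying* (3) *with $\delta=\frac12$, $\|g\|=1$ and $g^Tp_{\rm old}=g^Tg_{\rm old}=0$.*

*Proof.* Take a chain of depth 14 with $\alpha_l=(l+1)^{-1/2}$. With $F$ and $\omega_l$ from the proof of Lemma 4.1, for $R=3$ and $\beta=\frac18$, put
$$f=F+\tfrac12\sum_{l<N}(\alpha_l-\alpha_l^2)(1-\omega_l).$$
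The added function has bounded derivatives and is constant near each $x^l$. The gradients $-e^l$ are therefore unchanged, while step $l$ now gains $\frac12\alpha_l^2=\frac12(g^Ts)^2/\|s\|^2$. If $l$ is the largest index with $\rho_l\le\|x\|$, then $f(x)-f(x^l)$ is bounded below, independently of $N$. Since $\sum\alpha_l^2=O(\log N)$, the claim follows. □

On the other hand, a line search that sees the whole ray escapes the lower bound.

**6.2. Proposition.** *Let $f\in\mathcal F$ and $\eta<\mu$. If each line search in Algorithm* 3.1 *returns a global minimizer on its ray, then*
$$N_\epsilon\le\Big(4+\frac1{2\mu(\mu-\eta)}\Big)T_1.$$

*Proof.* The first step of a run gains at least $\epsilon^2/(2L_1)$. Hence at most $4T_1$ steps are first or last in their run. For any other step, $p=p_{\rm old}-g/\|g\|^2$, and neither restart test fires at $\bar x$. The point $x+\alpha p_{\rm old}=\bar x+\alpha g/\|g\|^2$ lies on the previous ray, so its value is at least $f$. Expansion at $\bar x$ gives
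$$\mu\alpha\le f-\bar f\le\eta\alpha+\frac{L_1\alpha^2}{2\|g\|^2}.$$
Thus $\alpha\ge2(\mu-\eta)\epsilon^2/L_1$, and the step gains at least $\mu$ times this amount. □

## Conclusion

For deterministic methods with quadratic termination and one local line search per iteration, the optimal dimension-independent complexity on the class (1) is $T_1+T^2$ when $T_1\ge2$, up to constant factors.

The square has a simple origin. Conjugacy gives the search direction the same slope with respect to all earlier gradients. When these are orthogonal and equally long, the cosine of its angle with $-g^l$ is at most $(l+1)^{-1/2}$. On a convex quadratic, long steps make up for this. A nonconvex function can turn its gradient within a fixed distance, and then $N$ steps achieve only what about $\sqrt N$ steepest descent steps of that length would.

No restart condition that is inactive on all strictly convex quadratics removes this loss. But together with the minimum deviation principle and sufficient decrease, a test on two successive gradients ensures that nothing worse happens, for every order of smoothness. To do better one must leave the setting studied here. One can, for instance, minimize globally on each ray, compare each step with a second line search along $-g$, or accept restarts on some quadratics.
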